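# Robust Submodular Maximization with Few Failures: Tight Approximation Factors and a log log n Threshold under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the robust monotone submodular maximization problem behind edge server placement. The task is to choose among $n$ server–location pairs, subject to assignment constraints and a budget, so as to maximize the value left after the worst $k$ failures. Let $\varphi(x)=\ln x/\ln\ln x$ for $x\ge16$, and let $\varphi$ be constant below 16. For $k\le\log n/(\log\log n)^2$, we give a randomized polynomial time algorithm with approximation factor $O(\varphi(k/\log\log n))$. Under randomized Gap-ETH, this factor is optimal up to a constant for general monotone submodular objectives, even with a cardinality constraint alone. Under that hypothesis, a constant factor is thus attainable in polynomial time for $k=O(\log\log n)$ but not for $k=\omega(\log\log n)$. The algorithm also applies to the served-workload objective of server placement and, for $k\le(\log n)^{1/4}$, to two arbitrary matroids with a budget. The lower bound is not claimed for the served-workload objective.

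**Index Terms**—Server placement, robust submodular optimization, parameterized approximation, hardness of approximation.

## 1 Introduction

Edge servers are installed long before it is known which of them will fail. Qu *et al.* [1] formulated the resulting Robust Server Placement (RSP) problem: deploy servers within a budget so that as much workload as possible is still served after any $k$ failures. They approach it as robust submodular maximization under matroid and knapsack constraints. Their stated ratios carry the term $\max\{1-\kappa,\frac1{S-k},\frac1{k+1}\}$, where $\kappa$ is the curvature and $S$ is the number of servers. As soon as one useful candidate placement is made redundant by the others, $\kappa=1$, and the loss can be linear in $k$.

This raises a basic question. *How many failures can an efficient algorithm protect against while losing only a constant factor, and how fast must the loss grow after that?*

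Two difficulties arise. First, the constraints leave no slack. An optimal solution may have barely more than $k$ servers, so dropping a few of them to repair the budget can destroy its whole value. Second, one placement must be good in exponentially many failure scenarios. Randomized rounding handles each scenario on average, but a union bound over the scenarios is far too weak.

A natural guess is that $k\approx\log n$ is the limit, since the scenarios of a solution with $O(k)$ servers can be enumerated up to that point. We show that for general monotone submodular objectives, under Gap-ETH, the limit is exponentially smaller. Our contributions are as follows.

- For every $x\in[16,\max\{k,16\}]$, we give a randomized algorithm with factor $O(\varphi(x))$ and running time $\exp(O(2^{k/x}k\log^2 2k))$ times a polynomial (Theorem 2). It respects the budget and the number of failures exactly. For $k\le\log n/(\log\log n)^2$ it gives factor $O(\varphi(k/\log\log n))$ in polynomial time, also for RSP (Corollary 1).
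- Under randomized Gap-ETH, we prove a matching lower bound for general monotone submodular objectives (Theorem 1). We also exclude a constant factor in time $2^{2^{o(k)}}\mathrm{poly}(n)$, and a factor $o(\log k/\log\log k)$ in time $2^{k^{O(1)}}\mathrm{poly}(n)$. Theorem 2 matches both bounds.
- We extend the polynomial time guarantee to two arbitrary matroids and a budget, for $k\le(\log n)^{1/4}$ (Theorem 3).

The results are asymptotic, and the hidden constants are large.

Section 2 reviews related works and Section 3 states the problem. Section 4 transforms it into a problem with $O(k)$ slots. Section 5 proves the lower bound, Section 6 presents the algorithm, and Section 7 treats general matroids. Section 8 concludes.

## 2 Related Works

**Cardinality Constraints:** The max-min deletion model is due to Krause *et al.* [2]. For solution size $S$, Orlin *et al.* [3] obtain the asymptotic ratios $1-1/e-\epsilon$ for constant $k$ and $0.387$ for $k=o(\sqrt S)$. Bogunovic *et al.* [4] extend the latter to $k$ up to $S$ divided by a polylogarithm. These results require failures to be a vanishing fraction of the solution.

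**General Constraints:** For independence systems, Orlin *et al.* [3] lose a factor $k+1$ over the non-robust problem, in time $n^{O(k)}$. Tzoumas *et al.* [5] treat matroids, with bounds that depend on curvature or can be linear in $k$. The algorithms of [1] follow that approach. Their bounds need an assumption on the costs: if the most valuable pair exhausts the budget, they select nothing else, and one failure leaves no value. We do not use those bounds.

**Neighboring Models:** Chekuri *et al.* [6] handle a constant number of submodular objectives over a matroid. Dütting *et al.* [7] allow the solution to be chosen from a summary after the deletions. Huang and Ward [8] give fixed-parameter algorithms over matchoids without failures.

**Techniques:** Our algorithm uses color coding [9], the greedy inequality of [10], the sample compression idea [11], and perturbed leaders [12]. Our reduction uses parallel repetition [13] and groups clauses as in parameterized Gap-ETH reductions [14]. Its objective adapts the construction of Balcan and Harvey [15], who plant many nearly disjoint low-rank sets in one matroid. The $\log/\log\log$ gap comes from a congestion effect, as in [16].

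To our knowledge, earlier work gives no constant factor for unbounded $k$ without restrictions on the curvature or the solution size.

## 3 Model and Problem Statement

### 3.1 System Model

Let $\Omega$ be a set of $n$ permitted pairs $(j,s)$, where $j$ is an access point (AP) and $s$ is a server. Each pair has a nonnegative rational cost. A set $A\subseteq\Omega$ is *feasible* if

- (C1) each server occurs in at most one pair of $A$;
- (C2) the cost of $A$ is at most $C_0$;
- (C3) optionally, each AP occurs in at most one pair of $A$.

A cardinality constraint is the special case with unit costs and a private server and AP for every element.

The *served workload* $g(A)$ is the maximum of $\sum_{i,j}z_{ij}$ over $z\ge0$ supported on the permitted offloading links, subject to
$$\sum_jz_{ij}\le W_i,\qquad \sum_iz_{ij}\le\sum_{s:(j,s)\in A}d_s,\qquad\sum_i\beta_iz_{ij}\le B_j .$$
Here $W_i$ is the workload that AP $i$ can send, $\beta_i$ is its bandwidth per unit of workload, $d_s$ is a server capacity, and $B_j$ is a downlink bandwidth. This is the program $\mathbf{P0}'$ of [1], written in workload units.

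### 3.2 Problem Statement

In *robust submodular maximization* (RSM), we are given $k\ge1$ and a value oracle for a monotone submodular function $f:2^\Omega\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We seek a feasible $A$ maximizing
$$\mathrm{val}(A)=\min_{|H|\le k}f(A\setminus H).$$
RSP is the same problem with $g$ in place of $f$.

An algorithm has *factor* $\alpha\ge1$ if, with probability at least $2/3$, it returns a feasible $A$ with $\mathrm{val}(A)\ge\mathrm{OPT}/\alpha$. We write $f(a\mid X)=f(X\cup\{a\})-f(X)$, $y^+=\max\{y,0\}$ and $\log=\log_2$. For $x<16$ we set $\varphi(x)=\varphi(16)$. Symbols introduced in Section 5 are local to that section.

## 4 Problem Transformations

### 4.1 From RSP to RSM

We do not need $g$ itself to be submodular.

**Lemma 1.** *There is a monotone submodular function $f$, computable in polynomial time, with $g\le f\le2g$.*

*Proof.* Number the APs so that $\beta_1\le\beta_2\le\cdots$. Define $f$ by replacing the bandwidth constraint at $j$ with the constraints $\beta_i\sum_{i'\ge i}z_{i'j}\le B_j$ for all $i$. This is a relaxation, so $g\le f$.

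The new constraints are arc capacities along a path that belongs to AP $j$, whose $i$-th node can send flow to AP $i$. Hence $f(A)$ is a maximum flow from the source set $A$, where source $(j,s)$ feeds the path of $j$ with capacity $d_s$. Maximum flow is monotone and submodular in the source set [17].

Given a relaxed solution, keep at each $j$ the half of its load with the smallest indices. If $i$ is the last index kept, the bandwidth used is at most $\beta_i\cdot\frac12\sum_{i'}z_{i'j}\le\beta_i\sum_{i'\ge i}z_{i'j}\le B_j$. Thus $g\ge f/2$. □

### 4.2 From RSM to a Slot Problem

Assume $\mathrm{OPT}>0$. If $e$ has the $(k+1)$-th largest singleton value in an optimal set, then $f(\{e\})\le\mathrm{OPT}\le nf(\{e\})$. By trying $O(n\log n)$ scalings, we may assume $2\le\mathrm{OPT}<4$.

**Lemma 2.** *In polynomial time we can compute a feasible set $A$ and a lower bound on $\mathrm{val}(A)$ with the following property. Either the bound is at least $1/8$, or some feasible set $O$ has $|O|<8k$ and $\mathrm{val}(O)\ge1$.*

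*Proof.* Let $h(X)=\min_{Y\subseteq X}\{f(Y)+|X\setminus Y|/(8k)\}$. This convolution with a modular function is monotone submodular, and submodular minimization evaluates it in polynomial time [18]. Since $h\le f$ and the marginals of $h$ are at most $1/(8k)$, we have $\mathrm{val}(A)\ge h(A)-1/8$.

Monotone submodular maximization under two matroids and one knapsack has a polynomial time algorithm with ratio $(1-e^{-3})/3>1/4$ [19]. Let $A$ be its output on $h$, and let $O^*$ be optimal for RSM. If $h(O^*)\ge1$, then $h(A)-1/8\ge1/8$. Otherwise some $Y\subseteq O^*$ has $f(Y)<1$ and $|O^*\setminus Y|<8k$. By subadditivity, $O=O^*\setminus Y$ has $\mathrm{val}(O)\ge1$. □

It remains to treat the second case. To *guess* will mean to choose uniformly at random. Guess $R=|O|$, so that $k<R<8k$, and write $O=(o_1,\dots,o_R)$. Color the servers and APs randomly with $R$ colors. Let the *slot* $P_t$ contain the pairs whose server has color $t$ and, if (C3) is imposed, whose AP also has color $t$. With probability at least $R^{-2R}$, we have $o_t\in P_t$ for all $t$.

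A *tuple* $A=(a_1,\dots,a_R)\in\prod_tP_t$ satisfies the assignment constraints automatically. We call it *affordable* if it satisfies (C2). For $J\subseteq[R]$, write $A_J=\{a_t:t\in J\}$.

## 5 Problem Hardness

*Randomized Gap-ETH* [20], [21] asserts that there are $\epsilon_0,\delta_0>0$ with the following property. No bounded-error algorithm running in time $O(2^{\delta_0m})$ distinguishes satisfiable 3CNF formulas with $m$ clauses from *far* formulas, in which every assignment violates at least $\epsilon_0m$ clauses.

**Theorem 1.** *Assume randomized Gap-ETH. The following hold for RSM under (C1) alone, and also under a cardinality constraint alone.*

1. *There is $c>0$ such that, for every $k(n)\le\log n$ computable in time $\mathrm{poly}(n)$ with $k(n)/\log\log n\to\infty$, no polynomial time algorithm has factor $c\,\varphi(k(n)/\log\log n)$ on all sufficiently large instances with at most $k(n)$ failures.*
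2. *No algorithm has a constant factor in time $2^{2^{o(k)}}\mathrm{poly}(n)$.*
3. *No algorithm has factor $o(\varphi(k))$ in time $2^{k^{O(1)}}\mathrm{poly}(n)$.*

The idea is that the location of a server encodes an assignment to many variables. A consistency test is attached to a small set of servers, and the adversary runs it by choosing the survivors inside that set. A system with few servers has exponentially many nearly disjoint subsets, so it can hold all the tests.

### 5.1 Construction

Take a formula with $m$ clauses and an integer $q$ with $q\ge q_0$ and $q^{c_1q}\le m$. Here $q_0$ and $c_1$ are large constants depending only on $\epsilon_0$. Repeat fewer than $q$ clauses so that the clauses split into $q$ equal buckets. This at most halves $\epsilon_0$.

Consider the $u$-fold clause–variable game. The referee draws $u$ independent uniform clauses and one uniform variable from each. One player gives a satisfying assignment for each clause. The other sees only the variable tuple $v$ and answers in $\{0,1\}^u$. They win if they agree. For far formulas, the parallel repetition theorem [13] bounds the winning probability by $2^{-\gamma u}$, with $\gamma=\gamma(\epsilon_0)>0$. Set
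$$\alpha=\frac1{2q^3},\quad K=q^2,\quad D=q^2\lceil\log m\rceil,\quad\rho=8qDK,\quad r=q\rho,$$
$$p=\Big(\frac{\alpha}{4q}\Big)^q,\qquad W=\frac{8q\rho}p,\qquad C=\Big\lceil\frac{6(2qW)^2}D\Big\rceil ,$$
and choose $u=\Theta(\log q)$ with $2^{-\gamma u}\le\alpha/(32q^2)$.

**Servers.** A *group* is a $u$-tuple of buckets. Each group has $C$ servers, so there are $S=q^uC$ servers. Put $k=S-r$. All the parameters are $q^{O(q)}\log m$, and for suitable $c_1$,
$$\log m\le k\le S\le q^{c_1q}\log m. \tag{1}$$
A server has one element for each assignment to the variables of its buckets that satisfies their clauses. If it has none, the formula is unsatisfiable and we stop. There are $S\cdot2^{O(um/q)}$ elements. We write $X_s$ for the elements of $X$ that belong to server $s$.

For a question $v$, define a distribution $\nu_v$ on servers. Draw the clause tuple conditioned on $v$, and take a uniform server from the group formed by its buckets. Then $\nu_v(s)\le1/C$, and the average of $\nu_v$ over the referee's choice of $v$ is uniform. Each element $a$ of a server in the support of $\nu_v$ determines a value $a[v]\in\{0,1\}^u$.

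**Tests.** For each $v$, create $(u+1)S+u\lceil\log3m\rceil+5$ independent *tests*. There are fewer than $m^{3u}$ tests in total. A test $\tau$ consists of

- a uniformly random map $h_\tau:\{0,1\}^u\to\{0,\dots,q-1\}$;
- independent servers $s_\tau(j)\sim\nu_v$ at the *positions* $j\in\mathbb Z_W$.

The test has *items* $(\tau,i)$ for $i\in\mathbb Z_W$. The positions of item $(\tau,i)$ are $i,i-1,\dots,i-q+1$. An element $a$ of $s_\tau(j)$ *hits* the item $(\tau,j+h_\tau(a[v]))$. Define
$$\mathrm{cov}_{\tau,i}(X)=1-\mathbf 1[\text{no element of $X$ hits }(\tau,i)]\prod_{\sigma=0}^{q-1}\Big(1-\frac{|X_{s_\tau(i-\sigma)}|}K\Big)^+ .$$
A product of nonnegative, nonincreasing, supermodular functions has the same three properties. Hence $\mathrm{cov}_{\tau,i}$ is monotone submodular.

**Objective.** For a family $\mathcal J$ of tests, let $n_{\mathcal J}(s)$ be the number of positions of these tests that hold $s$. An item of a test in $\mathcal J$ is *$\mathcal J$-clean* if $n_{\mathcal J}(s)=1$ for every server $s$ at its positions. Put $b_s(X)=2\min\{|X_s|,K\}$ and
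$$F_{\mathcal J}(X)=\sum_{s:\,n_{\mathcal J}(s)=0}b_s(X)+\sum_{(\tau,i)\ \mathcal J\text{-clean}}\mathrm{cov}_{\tau,i}(X),$$
$$f(X)=\min\Big\{r,\ \min_{|\mathcal J|\le q}\big[\chi(|\mathcal J|)+F_{\mathcal J}(X)\big]\Big\},\qquad\chi(j)=2\rho j-4DKj^2 .$$
Note that $\chi(j)\ge\rho j$ for $0\le j\le2q$. One evaluation of $f$ takes time polynomial in the number of elements and in $m^{uq}=2^{\mathrm{polylog}\,m}$.

### 5.2 Analysis of the Construction

A *pattern* gives each server either a label in $\{0,1\}^u$ or no label. Let $\pi_v(y)$ be the $\nu_v$-probability of label $y$, and let $M_v=\sum_y\pi_v(y)$. The pattern is *spread at $v$* if
$$M_v\ge\alpha/2\qquad\text{and}\qquad\max_y\pi_v(y)\le M_v/(16q^2).$$
An item $(\tau,i)$ with $q\mid i$ is *heavy* if, for every $\sigma$, the server at position $i-\sigma$ has a label that $h_\tau$ maps to $\sigma$.

**Lemma 3.** *With probability at least $15/16$, both of the following hold.*

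*(a) Every family $\mathcal J$ of at most $2q$ tests has $\sum_s(n_{\mathcal J}(s)-1)^+\le D$.*

*(b) For every $v$ and every pattern spread at $v$, some test of $v$ has at least $2\rho$ heavy items.*

*Proof.* (a) Expose the at most $2qW$ positions of $\mathcal J$ in order. Each repeats an earlier server with conditional probability at most $2qW/C$. So $D$ repeats occur with probability at most $(e(2qW)^2/(CD))^D\le2^{-D}$. There are at most $m^{6uq}\le2^D/32$ families.

(b) Fix $v$, a spread pattern and a test. The $\pi_v$-mass of $h_\tau^{-1}(\sigma)$ has mean $M_v/q$ and variance at most $M_v^2/(16q^3)$. By Chebyshev's inequality and a union bound, all $q$ masses are at least $\alpha/(4q)$ with probability at least $3/4$.

Given such an $h_\tau$, the $W/q$ items with $q\mid i$ are heavy independently, each with probability at least $p$. Their expected number is at least $8\rho$. By Chebyshev's inequality, at least $2\rho$ are heavy with probability at least $3/4$. Thus each test succeeds with probability at least $1/2$. A union bound over at most $(3m)^u$ questions and $2^{(u+1)S}$ patterns leaves failure probability at most $1/32$. □

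Assume (a) and (b) from now on. For $|\mathcal J|\le2q$, at most $2D$ positions hold a repeated server, so at most $2Dq$ items of $\mathcal J$ are not clean.

**Lemma 4.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* Only submodularity needs proof. Each $F_{\mathcal J}$ is monotone submodular. We establish two more properties.

First, if $\mathcal J\subseteq\mathcal J'$ and $a\notin X$, then
$$F_{\mathcal J'}(a\mid X)\le F_{\mathcal J}(a\mid X). \tag{2}$$
To see this, let $s$ be the server of $a$.

- If $n_{\mathcal J'}(s)=0$, the two sides agree.
- If $n_{\mathcal J'}(s)\ge2$, the left side is zero.
- If $n_{\mathcal J}(s)=n_{\mathcal J'}(s)=1$, every $\mathcal J'$-clean item involving $s$ is $\mathcal J$-clean.
- If $n_{\mathcal J}(s)=0$ and $n_{\mathcal J'}(s)=1$, the left side is at most $1+q/K\le2$, and it vanishes when $|X_s|\ge K$. So it is at most $b_s(a\mid X)$.

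Second, for fixed $X$ the expression
$$\sum_s(1-n_{\mathcal J}(s))\,b_s(X)+\sum_{\tau\in\mathcal J}\sum_i\mathrm{cov}_{\tau,i}(X)$$
is modular in $\mathcal J$. We obtain $F_{\mathcal J}(X)$ from it by adding $\sum_s(n_{\mathcal J}(s)-1)^+b_s(X)$ and subtracting the items that are not clean. For $|\mathcal J|\le2q$, both corrections lie in $[0,2DK]$, so the net error is at most $2DK$ in absolute value.

For incomparable families $\mathcal J,\mathcal J'$,
$$\chi(|\mathcal J|)+\chi(|\mathcal J'|)-\chi(|\mathcal J\cup\mathcal J'|)-\chi(|\mathcal J\cap\mathcal J'|)=8DK\,|\mathcal J\setminus\mathcal J'|\,|\mathcal J'\setminus\mathcal J|\ge8DK .$$
Put $G_{\mathcal J}=\chi(|\mathcal J|)+F_{\mathcal J}$. It follows that for all $|\mathcal J|,|\mathcal J'|\le q$,
$$G_{\mathcal J\cup\mathcal J'}+G_{\mathcal J\cap\mathcal J'}\le G_{\mathcal J}+G_{\mathcal J'}. \tag{3}$$

Now take $X$ and $Y$. If either has value $r$, the submodular inequality follows from monotonicity. Otherwise let $f(X)=G_{\mathcal J}(X)$, $f(Y)=G_{\mathcal J'}(Y)$ and $I=X\cap Y$. Submodularity of $F_{\mathcal J\cup\mathcal J'}$ and (2) give
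$$G_{\mathcal J\cup\mathcal J'}(X\cup Y)-G_{\mathcal J\cup\mathcal J'}(I)\le G_{\mathcal J}(X)-G_{\mathcal J}(I)+G_{\mathcal J'}(Y)-G_{\mathcal J'}(I).$$
Adding (3) at $I$ yields $G_{\mathcal J\cup\mathcal J'}(X\cup Y)+G_{\mathcal J\cap\mathcal J'}(I)\le f(X)+f(Y)$. Finally, $f\le G_{\mathcal K}$ for all $|\mathcal K|\le2q$, since $\chi(|\mathcal K|)\ge r$ when $q<|\mathcal K|\le 2q$. □

**Lemma 5.** *If the formula is satisfiable, some set with one element per server has $\mathrm{val}=r$. If the formula is far, every set of at most $S$ elements has $\mathrm{val}\le4r/q$.*

*Proof.* Given a satisfying assignment, let each server take its restriction. Let $T$ consist of any $r$ of these elements. We have $F_\emptyset(T)=2r$.

Consider a nonempty $\mathcal J$ with $|\mathcal J|\le q$. Within a test, all chosen elements have the same hash value, so distinct positions hit distinct items. Every element of $T$ thus contributes 2 through $b_s$ or is matched to an item of its own. At most $2Dq\le\rho\le\chi(|\mathcal J|)$ of these items are not clean. Hence $f(T)=r$.

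Now let the formula be far. Since $\mathrm{val}$ is monotone, take $|A|=S$. It suffices to find $r$ elements of $A$ with value at most $4\rho$.

Suppose $A$ uses fewer than $\alpha S$ servers. Its $\rho/K$ most used servers hold at least $\min\{S,\rho/(K\alpha)\}\ge r$ elements. These elements have $F_\emptyset\le2\rho$.

Otherwise choose one element of $A$ at each used server. For each $v$, the values $a[v]$ of the chosen elements define a pattern. Let the clause player answer according to a random server of its group, and let the other player give the most likely label. This strategy shows that $\mathbb E_v\max_y\pi_v(y)\le\alpha/(32q^2)$. Also $\mathbb E_vM_v\ge\alpha$. So some $v$ satisfies $M_v-16q^2\max_y\pi_v(y)\ge\alpha/2$, and its pattern is spread.

By (b), some test $\tau$ has $2\rho$ heavy items. They have disjoint positions, so at least $2\rho-2D\ge\rho$ of them are $\{\tau\}$-clean. Let $T$ be the chosen elements at the positions of $\rho$ clean heavy items. Then $|T|=q\rho=r$, and $T$ hits no other item of $\tau$. Therefore
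$$f(T)\le\chi(1)+\rho+rq/K\le4\rho. \qquad □$$

*Proof of Theorem 1.* Lemma 5 applies both to (C1), with a private AP for each element, and to the constraint $|A|\le S$. An algorithm with factor below $q/4$ then separates satisfiable from far formulas. We run it twice with a time limit, compute $\mathrm{val}$ of its feasible outputs with $2^S$ evaluations each, and accept if a value exceeds $4\rho$. The error is at most $1/16+1/9$.

Fix $\delta>0$ small in terms of $\delta_0$ and the exponent of the algorithm's polynomial. For large $q$ and $m$ there are at most $2^{\delta m}$ elements. Pad them with null elements to $n=2^{\lceil\delta m\rceil}$.

For part 1, let $x=k(n)/\log\log n$ and $q=\lfloor\varphi(x)/(2c_1)\rfloor$. Then $q\to\infty$ and $q^{c_1q}\le\sqrt x\le m$. By (1), $k\le S\le k(n)\le\log n$ for large $m$. Take $c=1/(16c_1)$.

For part 2, let $q$ be a large constant. Then $k=\Theta(\log m)$ and $2^{2^{o(k)}}=2^{m^{o(1)}}$.

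For part 3, let $q$ be largest with $q^{c_1q}\le\log m$. Then $\log m\le k\le S\le\log^2m$, so $\varphi(k)=O(q)$ and $2^{k^{O(1)}}=2^{o(m)}$.

In each case the factor is below $q/4$ for large $m$, and the total time is $n^{O(1)}2^{o(m)}=O(2^{\delta_0m})$. This is a contradiction. □

## 6 Solution

We now solve the slot problem of Section 4.2. Let $x$ exceed a sufficiently large absolute constant $x_0$, and set
$$q=\lceil1000\,\varphi(x)\rceil,\quad L=\lceil(\ln x)^{1/10}\rceil,\quad d=\lceil k/x^2\rceil,\quad\tau=dR,\quad U=q\tau .$$
Then
$$R\le8x^2d,\qquad R\le U,\qquad4L\le U,\qquad\tau\ln x\le\tfrac1{100}U\ln L. \tag{4}$$
Multiply $f$ by $8U$, so that $\mathrm{val}(O)\ge8U$ and $\mathrm{OPT}<32U$. We will find an affordable tuple with $\mathrm{val}\ge\tau/2$, which gives factor $64q$.

### 6.1 Algorithm

#### 6.1.1 Key Idea of Algorithm 1

Suppose a random tuple has a surviving set of low value. Then a light subset $X$ of the survivors makes most of the others redundant. We take a union bound over these subsets instead of over the failure scenarios. It shows that $X$ also makes fresh random elements redundant, and online learning transfers this conclusion to the unknown solution $O$. We then add $X$ to a reference set $Z$, which is used only to measure marginals.

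This can happen only $q$ times before the value of $O$ is concentrated on few survivors. At that point there are few enough relevant marginals to guess them all.

#### 6.1.2 Description of Steps in Algorithm 1

**Profile.** For $Z\subseteq\Omega$, let $m_t=\min\{R,\lfloor f(o_t\mid Z)\rfloor\}$. For integers $i\ge1$ and $\lambda\ge0$, put
$$s_i(m)=|\{t:m_t\ge i\}|-k,\qquad\Psi_\lambda(m)=\sum_{i=1}^{\lambda}s_i(m)=\sum_t\min\{m_t,\lambda\}-k\lambda .$$
The sequence $\Psi_\lambda$ is concave, with $\Psi_0=0$. Its maximum $\Psi(m)=\sum_is_i(m)^+$ is the sum of the $R-k$ smallest entries of $m$.

**Stage parameters.** A stage has one of two types.

| Type | Condition | $\lambda$ is least with | $\zeta$ | $\theta$ | $\Gamma$ |
|---|---|---|---|---|---|
| I | $\Psi(m)\ge L^4U$ | $\Psi_\lambda(m)\ge L^4U$ | $1/L$ | $1/L$ | $(1-2/L)B$ |
| II | $2U\le\Psi(m)<L^4U$ | $\Psi_\lambda(m)\ge U$ | $1/2$ | $\ln L$ | $3U/L$ |

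Here $B=\Psi_\lambda(m)$. Let $u_t=\min\{m_t,\lambda\}$ and $u(T)=\sum_{t\in T}u_t$. Every set $T$ of $R-k$ slots has $u(T)\ge B$.

For $X\subseteq\Omega$ and $a\in P_t$, define the *loss*
$$\ell_X(a)=u_t\cdot\mathbf 1[f(a\mid Z\cup X)<\zeta u_t].$$
The loss of a tuple is the sum over its entries. For a distribution $\mu$ on tuples, $\ell_X(\mu)$ is the expected loss.

**Algorithm 1: One Trial for the Slot Problem**

1. Set $Z\leftarrow\emptyset$.
2. Repeat at most $q+1$ times:
   - Guess the profile $m$ of $Z$.
   - If $\Psi(m)<2U$, run SUBSTITUTE and go to step 3.
   - Otherwise perform a stage: obtain $X$ from SEPARATE and set $Z\leftarrow Z\cup X$.
3. Return the best affordable tuple generated.

**SEPARATE.** Put $M=2nR^3$ and run $N=2RM$ rounds. Round $i$ proceeds as follows.

- Let $\pi_i$ be the distribution of the affordable tuple minimizing $\xi+\sum_{i'<i}\ell_{X_{i'}}$, where $\xi$ is uniform on $[M]^\Omega$ and ties are broken by a fixed rule. The weights are polynomially bounded integers. So the knapsack dynamic program that stores the least cost for each total weight finds this tuple.
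- Let $\mu_i$ be the product of the marginals of $\pi_i$. Estimate each marginal probability within $1/(nR)$ by sampling.
- Draw $O(R\log N)$ tuples from $\mu_i$. Among all their subsets $X$ with $f(X)<\tau$, let $X_i$ maximize the estimate of $\ell_X(\mu_i)$.

Return $X_i$ for a uniformly random round $i$.

**SUBSTITUTE.** For $t=1,\dots,R$, guess $\min\{2\tau,\lfloor f(o_t\mid A_J)\rfloor\}$ for every $J\subseteq[t-1]$ with $|J|<d$. Let $a_t$ be the cheapest element of $P_t$ whose marginals on these sets $A_J$ are at least the guessed values.

A trial is abandoned if a required tuple or element does not exist.

### 6.2 Performance Analysis

Throughout, assume that $o_t\in P_t$ for all $t$ and that the guesses are correct. The first lemma lets us keep the budget exactly.

**Lemma 6.** *Let $\pi$ be a distribution on affordable tuples. A tuple drawn from the product of its marginals is affordable with probability at least $1/R$.*

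*Proof.* Draw $y^1,\dots,y^R$ independently from $\pi$, and form the $R$ tuples $(y^{i+t}_t)_{t\in[R]}$, with superscripts modulo $R$. Each has the product distribution. Their costs sum to at most $RC_0$, so at least one is affordable. □

**Lemma 7.** *Let $A$ be drawn from a product distribution $\mu$. With probability at least $1-1/(2R)$, either $\mathrm{val}(A)\ge\tau$, or some $X\subseteq A$ has $f(X)<\tau$ and $\ell_X(\mu)\ge\Gamma$.*

*Proof.* Number the slots so that $u_1\ge\dots\ge u_R\ge u_{R+1}:=0$. For $J\subseteq[R]$, let
$$I^J_t=\mathbf 1\big[f(a_t\mid Z\cup A_{J\cap[t-1]})<\zeta u_t\big],\qquad p^J_t=\mathbb E[I^J_t\mid a_1,\dots,a_{t-1}],$$
$$Y^J_j=\sum_{t\le j}\big(\theta I^J_t-(e^\theta-1)p^J_t\big).$$
Since $1+(e^\theta-1)p\le\exp((e^\theta-1)p)$, we have $\mathbb E\exp(Y^J_j)\le1$. Hence the sum
$$\sum_{j\le R}\ \sum_{J\subseteq[j]}x^{-3|J|}\exp(Y^J_j)$$
has mean at most $Re^{R/x^3}$. Also, $Y^J_j$ depends on $J$ only through $J\cap[j]$. By Markov's inequality, with probability at least $1-1/(2R)$, all $J$ and $j$ satisfy
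$$Y^J_j\le3|J\cap[j]|\ln x+R/x^3+\ln(2R^2)\le(3|J\cap[j]|+5d)\ln x .$$
The last step uses (4). Multiply by $u_j-u_{j+1}$ and sum over $j$. As $u_1\le R$, we get
$$\theta\sum_tu_tI^J_t-(e^\theta-1)\sum_tu_tp^J_t\le(3u(J)+5\tau)\ln x\quad\text{for all }J. \tag{5}$$

Suppose $f(A_T)<\tau$ for some $T$ with $|T|=R-k$. Build $J$ by scanning $T$ in order and adding $t$ exactly when $I^J_t=0$. Put $X=A_J$. Telescoping gives $\zeta u(J)\le f(X)<\tau$. Hence $\sum_tu_tI^J_t\ge u(T)-u(J)\ge B-\tau/\zeta$. By submodularity, $\sum_tu_tp^J_t\le\ell_X(\mu)$.

The right side of (5) is at most $6\tau\ln x/\zeta$. Using (4),
$$(e^\theta-1)\,\ell_X(\mu)\ge\theta(B-\tau/\zeta)-0.06\,U\ln L/\zeta .$$
In type I, we have $e^\theta-1\le\theta(1+1/L)$ and $L\tau+0.06UL^2\ln L\le L^3U\le B/L$. So $\ell_X(\mu)\ge(1-2/L)B$. In type II, the right side is at least $\frac12U\ln L\ge3U$, so $\ell_X(\mu)\ge3U/L$. □

**Lemma 8.** *With probability at least $1/(2R^2)$, SEPARATE either generates an affordable tuple with $\mathrm{val}\ge\tau$, or returns $X$ with $f(X)<\tau$ and $\ell_X(O)\ge\Gamma-U/L$.*

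*Proof.* By Lemmas 6 and 7, a sampled tuple is affordable and satisfies the conclusion of Lemma 7 with probability at least $1/(2R)$. Hoeffding's inequality controls the estimates. So with probability at least $1/2$, every round draws such a tuple and estimates all expected losses within 1. In this event, either we generate the required tuple, or $\ell_{X_i}(\pi_i)=\ell_{X_i}(\mu_i)\ge\Gamma-2$ for all $i$.

We follow the regret argument of [12], which holds for every sequence $X_1,\dots,X_N$. Fix $\xi$, and let $y_i$ be the minimizer that defines $\pi_i$. Induction on $N$ gives, for every affordable $y$,
$$\xi(y_1)+\sum_i\ell_{X_i}(y_{i+1})\le\xi(y)+\sum_i\ell_{X_i}(y).$$
Take $y=O$ and average over $\xi$ to obtain $\sum_i\ell_{X_i}(\pi_{i+1})\le RM+\sum_i\ell_{X_i}(O)$.

Adding $\ell_{X_i}$ translates the box of perturbations by at most $R$ in each coordinate. So $\pi_i$ and $\pi_{i+1}$ have total variation distance at most $nR/M$. Tuple losses lie in $[0,R^2]$, and therefore
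$$\frac1N\sum_i\ell_{X_i}(O)\ge\Gamma-2-\frac{nR^3}M-\frac{RM}N=\Gamma-3 .$$
Since $\Gamma\ge4$, at least a $1/R^2$ fraction of the rounds have $\ell_{X_i}(O)\ge\Gamma-4\ge\Gamma-U/L$. □

**Lemma 9.** *Suppose every stage returns $X$ with $f(X)<\tau$ and $\ell_X(O)\ge\Gamma-U/L$. Then after at most $q$ stages, $\Psi(m)<2U$ and $f(Z)\le U$.*

*Proof.* Let $m'\le m$ be the profile of $Z\cup X$. A slot in which $O$ has positive loss has $m'_t<\zeta u_t$. Hence
$$\Psi_\lambda(m')\le B-(1-\zeta)\,\ell_X(O). \tag{6}$$
Since $\Psi$ never increases, all stages of type I come first.

In type I, minimality of $\lambda$ gives $B<L^4U+R\le2L^4U$. By (6), $\Psi_\lambda(m')\le4B/L\le8L^3U$. If the next stage has type I and level $\lambda'$, then $\lambda'\ge\lambda$, and concavity gives $L^4U\le(\lambda'/\lambda)\Psi_\lambda(m')$. So $\lambda'\ge\lambda L/8$. All levels lie between $U/R\ge d$ and $R\le8x^2d$. The number of type I stages is thus at most $1+\ln(8x^2)/\ln(L/8)\le q/2$.

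In type II, (6) gives $\Psi_\lambda(m')\le\Psi_\lambda(m)-U/L$. If $s_\lambda(m')>0$, all terms of these two sums are positive, so $\Psi$ drops by at least $U/L$. Otherwise $\Psi(m')\le\Psi_{\lambda-1}(m)<U$, and $\Psi$ drops by more than $U$. There are therefore at most $L^5\le q/2$ stages of type II.

Finally, $f(Z)\le q\tau=U$ by subadditivity. □

**Lemma 10.** *If $\Psi(m)<2U$ and $f(Z)\le U$, then SUBSTITUTE produces an affordable tuple with $\mathrm{val}\ge\tau/2$.*

*Proof.* The element $o_t$ is eligible at step $t$. So $a_t$ exists and costs no more than $o_t$, and $A$ is affordable.

Let $Q=\{t:m_t=R\}$. Outside $Q$ we have $f(o_t\mid Z)<m_t+1$. If $|Q|\le k$, deleting the $k$ slots with the largest $m_t$ leaves $O$ with value at most $f(Z)+\Psi(m)+R<4U$, which is impossible. So $|Q|>k$, and
$$(|Q|-k)R+\sum_{t\notin Q}m_t=\Psi(m)<2U .$$
In particular, $|Q|-k<2qd$.

Given at most $k$ failed slots, choose surviving slots $T\subseteq Q$ with $|T|=|Q|-k$. Deleting $Q\setminus T$ from $O$ shows that $8U\le f(O_T)+f(Z)+2U+R$, so $f(O_T)\ge4U$. Split $T$ into at most $2q$ parts of size at most $d$. Some part $T'$ has $f(O_{T'})\ge2\tau$.

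If some $t\in T'$ has $f(o_t\mid A_{T'\cap[t-1]})\ge2\tau$, then $f(\{a_t\})\ge2\tau$. Otherwise
$$2\tau\le f(O_{T'})\le f(A_{T'})+\sum_{t\in T'}f(o_t\mid A_{T'\cap[t-1]})\le2f(A_{T'})+d .$$
As $d\le\tau$, the survivors have value at least $\tau/2$ in both cases. □

**Theorem 2.** *For every $x\in[16,\max\{k,16\}]$, RSM under (C1), (C2) and optionally (C3) has a randomized algorithm with factor $O(\varphi(x))$. Its running time is $\exp(O(2^{k/x}k\log^22k))$ times a polynomial in the input size.*

*Proof.* Replace $x$ by $\max\{x,x_0\}$, so that $q=O(\log2k)$. The size $R$ and the coloring are correct with probability $\exp(-O(k\log2k))$. Each profile is guessed correctly with probability $(R+1)^{-R}$, and each stage then succeeds with the probability in Lemma 8.

In SUBSTITUTE, $|J|<d$ implies $|J|\le k/x^2$. So each slot needs at most $(8ex^2)^{k/x^2}\le2^{k/x}$ guesses, each from $O(k^2)$ values.

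By Lemmas 8–10, one trial finds an affordable tuple with $\mathrm{val}\ge\tau/2\ge\mathrm{OPT}/(64q)$ with probability $\exp(-O(2^{k/x}k\log^22k))$. A trial takes $2^{O(k)}$ times polynomial time, including the exact evaluation of its tuples.

For every scaling, repeat the trial enough times and also compute the set of Lemma 2. Return the candidate with the largest certified value in the original scale. In the first case of Lemma 2, the factor is at most 32. □

**Corollary 1.** *For $k\le\log n/(\log\log n)^2$, RSM and RSP have randomized polynomial time algorithms with factor $O(\varphi(k/\log\log n))$. For RSM, this is optimal up to a constant under randomized Gap-ETH, in the sense of Theorem 1.*

*Proof.* We may assume that $n$ is large. If $k\le\sqrt{\log n}$, take $x=\max\{16,4k/\log\log n\}$, so that $2^{k/x}\le(\log n)^{1/4}$. Otherwise take $x=k$, for which $\varphi(x)=O(\varphi(k/\log\log n))$. In both cases the exponent in Theorem 2 is $O(\log n)$. For RSP, apply Lemma 1. □

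## 7 Extension to Arbitrary Matroid Constraints

Color coding uses the form of (C1) and (C3). For general matroids, the slots can instead be learned by SEPARATE.

**Theorem 3.** *Replace (C1) and (C3) by two matroids given by independence oracles. For $x$ as in Theorem 2, factor $O(\varphi(x))$ is attainable in randomized time $\exp(O(2^{k/x}k^3))$ times a polynomial. In particular, for $k\le(\log n)^{1/4}$, factor $O(\varphi(k/\log\log n))$ is attainable in polynomial time.*

*Proof.* Lemma 2 is unchanged. Start with $P_t=\Omega$ for all $t$, and maintain $o_t\in P_t$. Index losses and perturbations by slot–element pairs. A tuple is *dependent* if it repeats an element or is dependent in either matroid.

Let $\mathcal F_t(A)$ be the union of those flats $\mathrm{span}(A_J)$ that do not contain $P_t$, taken over both matroids and all $J\subseteq[R]\setminus\{t\}$. This set does not depend on $a_t$.

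If $A$ is dependent, then $a_t\in\mathcal F_t(A)$ for some $t$. Indeed, take a minimal dependent index set $J$ in one matroid. The flat $\mathrm{span}(A_J)$ has rank $|J|-1$, so it misses $o_t$ for some $t\in J$. It equals $\mathrm{span}(A_{J\setminus\{t\}})$ and contains $a_t$.

For each sampled $A$ and each $t$, give SEPARATE an extra candidate loss. It equals $8R^2\lceil\Gamma\rceil$ on the elements of slot $t$ that lie in $\mathcal F_t(A)$, and zero elsewhere. In each round there are two cases.

- A sample is dependent with probability at most $1/(4R)$. Then, with probability at least $1/(4R)$, it is feasible and satisfies the conclusion of Lemma 7.
- Otherwise, for some $t$, the expected mass of $\mathcal F_t(A)$ under the $t$-th marginal exceeds $1/(4R^2)$. With probability at least $1/(8R^2)$, this mass is at least $1/(8R^2)$, and the extra loss has mean at least $\Gamma$.

All losses remain integers bounded by $\mathrm{poly}(k)$. Enlarge $M$, $N$ and the sample sizes by $\mathrm{poly}(k)$ factors. The proof of Lemma 8 then applies, with success probability $1/\mathrm{poly}(k)$.

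If a successful call returns an extra loss, that loss is positive on $O$, so $o_t\in\mathcal F_t(A)$. Guess which of the at most $2^R$ flats contains $o_t$, intersect $P_t$ with it, and repeat the stage with the same $Z$ and profile. This strictly lowers the rank of $P_t$ in one matroid and leaves that rank below $R$. So it happens at most $2R^2$ times, which costs a factor $\exp(O(k^3))$ in success probability.

It remains to keep SUBSTITUTE feasible. We use the branching idea of [8] to keep $I=(a_1,\dots,a_{t-1},o_t,\dots,o_R)$ independent. At step $t$, start with $Y_1=Y_2=\emptyset$. Take the cheapest eligible element $a$ outside $\mathrm{span}_1(Y_1)\cup\mathrm{span}_2(Y_2)$. Guess whether $a\in\mathrm{span}_i(I\setminus\{o_t\})$ for $i=1$, for $i=2$, or for neither. In the first two cases, add $a$ to $Y_i$ and repeat. In the last case, set $a_t=a$.

Each $Y_i$ is an independent subset of $\mathrm{span}_i(I\setminus\{o_t\})$. So $o_t$ always remains available, and at most $2R$ guesses are made per slot. The chosen $a_t$ keeps $I$ independent and costs no more than $o_t$. Lemma 10 now holds as before. The time bounds follow as in Theorem 2 and Corollary 1. □

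## 8 Conclusion

Under randomized Gap-ETH, the best polynomial time factor for robust monotone submodular maximization with assignment and budget constraints is $\Theta(\varphi(k/\log\log n))$ for $k\le\log n/(\log\log n)^2$. Constant factors therefore end at order $\log\log n$ failures, although the worst failures in the hard instances can be found by enumeration.

The algorithm covers the served-workload objective of [1], but our hard objectives are not shown to be of that form. It remains open whether that objective admits a constant factor for substantially more failures.

## References

[1] Y. Qu, L. Wang, H. Dai, W. Wang, C. Dong, F. Wu, and S. Guo, "Server placement for edge computing: A robust submodular maximization approach," *IEEE Transactions on Mobile Computing*, 2023.

[2] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *Journal of Machine Learning Research*, vol. 9, 2008.

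[3] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," *Mathematical Programming*, vol. 172, 2018.

[4] I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher, "Robust submodular maximization: A non-uniform partitioning approach," *Proc. ICML*, 2017.

[5] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013, 2018.

[6] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding for matroid polytopes and applications," arXiv:0909.4348, 2009.

[7] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, and M. Zadimoghaddam, "Deletion robust submodular maximization over matroids," *Proc. ICML*, 2022.

[8] C.-C. Huang and J. Ward, "FPT-algorithms for the ℓ-matchoid problem with a coverage objective," arXiv:2011.06268, 2020.

[9] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *Journal of the ACM*, vol. 42, 1995.

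[10] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Studies*, vol. 8, 1978.

[11] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Machine Learning*, vol. 21, 1995.

[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, 2005.

[13] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

[14] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan, "From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more," *Proc. FOCS*, 2017.

[15] M.-F. Balcan and N. J. A. Harvey, "Learning submodular functions," *Proc. STOC*, 2011.

[16] S. Bhattacharya, P. Chalermsook, K. Mehlhorn, and A. Neumann, "New approximability results for the robust k-median problem," arXiv:1309.4602, 2013.

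[17] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, vol. 7, 1974.

[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[19] K. Sarpatwar, B. Schieber, and H. Shachnai, "Constrained submodular maximization via greedy local search," *Operations Research Letters*, vol. 47, 2019.

[20] I. Dinur, "Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[21] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *Proc. ICALP*, 2017.
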